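# A SHORT PROOF OF THE ERROR ESTIMATES FOR SPARSE ELLIPTIC OPTIMAL CONTROL IN MEASURE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main a priori error estimates of Pieper and Vexler for the control of the Poisson equation by measures. The setting is linear finite elements on quasi-uniform meshes of a bounded convex domain, smooth or polytopal, with a desired state in $L^\infty$ in two dimensions and in $L^3$ in three. The proof uses $L^2$-based elliptic regularity and basic finite element theory. A commutator estimate for the Ritz projection and affine functions replaces the maximum norm and $W^{1,p}$ theorems behind the original argument. The error in the cost and the squared $L^2$-error in the state are $\mathcal O(h^2|\ln h|^3)$ in two dimensions and $\mathcal O(h)$ in three, which improves the original logarithmic factors.

**Key words.** optimal control, measure controls, finite elements, Ritz projection, error estimates

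**AMS subject classifications.** 49M25, 65N15, 65N30

## 1. Introduction

The subject of this paper is the problem

$$\text{Minimize}\quad J(q,u)=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\alpha\|q\|_{\mathcal M(\Omega)},\quad q\in\mathcal M(\Omega),\tag{1.1}$$

subject to

$$-\Delta u=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{1.2}$$

The domain $\Omega\subset\mathbb R^d$, $d=2,3$, is bounded and convex, and it either has a $C^2$-boundary or is a polytope. Further, $\alpha>0$, $u_d\in L^2(\Omega)$, and $\mathcal M(\Omega)=C_0(\Omega)^*$ carries the total variation norm.

The problem was analyzed by Clason and Kunisch [6] and discretized with linear finite elements by Casas, Clason, and Kunisch [4]. Let $(\bar q,\bar u)$ and $(\bar q_h,\bar u_h)$ be the continuous and a discrete solution. The order $h^{1-d/4}$ obtained in [4] for the state was essentially doubled by Pieper and Vexler. Their main result [16, Theorems 4.2 and 4.4, Corollary 4.5] assumes quasi-uniform meshes, with $u_d\in L^\infty(\Omega)$ for $d=2$ and $u_d\in L^3(\Omega)$ for $d=3$. It states that

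$$|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|+\|\bar u-\bar u_h\|_{L^2(\Omega)}^2+\|\bar q-\bar q_h\|_{H^{-2}(\Omega)}^2\le c\,h^{4-d}|\ln h|^\gamma,\tag{1.3}$$

where $\gamma=\frac72$ for $d=2$ and $\gamma=1$ for $d=3$. Their proof goes through $L^p$-estimates for the state equation. These rest on the maximum norm estimate of Frehse and Rannacher [8], the $W^{1,p}$-stability of the Ritz projection [17, 2], $W^{2,p}$-regularity, and a $W^{1,s}$-bound for measure data with explicit dependence on $s$.

We prove (1.3) under the same assumptions, with

$$\gamma=3\ \text{ for }d=2,\qquad\gamma=0\ \text{ for }d=3,$$

and use none of these four results. Besides Sobolev embeddings, we quote only $H^2$- and interior $H^3$-regularity, interpolation and inverse estimates, the Aubin–Nitsche lemma, and the discrete Sobolev inequality. The one sharp pointwise estimate that we need, Proposition 3.4, is proved in full and for both dimensions at once. The separate results of [16] on boundedness of the optimal state and the resulting improved rate (Theorems 2.5 and 5.1 there) are not treated here.

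The idea is the following. The weight $\sigma^2=h^2+|x-y|^2$ is a sum of squares of $d+1$ affine functions $\ell_k$. Hence any function $g$ can be written as $\sum_k\ell_kg_k$ with $|g_k|\le|g|/\sigma$. Multiplication by an affine function almost commutes with both the solution operator and the Ritz projection. Unweighted estimates for the $g_k$ therefore give weighted estimates for $g$. No Green's function, dyadic decomposition, or absorption argument is needed.

Several ingredients are known. The weight goes back to Natterer [12] and Nitsche [13], and applying the $H^2$-estimate to products with coordinate functions is part of Nitsche's method; see [5, section 3.3]. Lemma 3.3 is a variant, for the Ritz projection, of superapproximation [14] and of the discrete commutator property [1]. Much more general weighted estimates for this projection, with longer proofs, can be found in [7].

The closest work in strategy is that of Leykekhman and Vexler [11] on controls supported on a curve. They also combine a weighted error estimate with a Hardy inequality and a discrete Sobolev inequality, but they derive the error estimate from a dyadic decomposition and local pointwise finite element estimates. On the control side, the optimality conditions are those of [6, 4]. The localization of the supports and the comparison of the two cost functionals follow [16]; see also the thesis [15] for the wider context. We reprove these steps. Our contribution is the direct proof of Proposition 3.4 and its use for (1.3).

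Section 2 contains the optimality conditions and a weighted regularity estimate. Section 3 introduces the discrete problem and proves the pointwise estimate. The bound (1.3) follows in section 4, and section 5 gives two extensions.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The norms of $L^2(D)$, $L^\infty(\Omega)$, and $\mathcal M(\Omega)$ are $\|\cdot\|_D$, $\|\cdot\|_\infty$, and $\|\cdot\|_{\mathcal M}$, and $\langle q,\varphi\rangle=\int_\Omega\varphi\,dq$. We always assume $0<h\le\frac12$. Constants $c$ may depend on the data and on the mesh regularity, but not on $h$ or on the point $y$ introduced below. The dimension enters through

$$\kappa=\begin{cases}|\ln h|^{1/2},&d=2,\\ h^{-1/2},&d=3,\end{cases}\qquad \lambda=\begin{cases}|\ln h|,&d=2,\\ 1,&d=3.\end{cases}$$

Note that $h^{1-d/2}\le c\kappa$ and $1\le c\lambda$.

## 2. Optimality conditions and weighted regularity

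For $q\in\mathcal M(\Omega)$, the state $Sq\in L^2(\Omega)$ is defined by

$$(Sq,-\Delta\varphi)=\langle q,\varphi\rangle\quad\text{for all }\varphi\in H^2(\Omega)\cap H_0^1(\Omega).$$

For $f\in L^2(\Omega)$, the function $Sf\in H^1_0(\Omega)$ is the usual weak solution. By [10, Theorem 3.2.1.2] and [9, Theorem 8.10],

$$\|Sf\|_{H^2(\Omega)}\le c\|f\|,\qquad\|Sf\|_{H^3(\Omega')}\le c_{\Omega'}\|f\|_{H^1(\Omega)},\tag{2.1}$$

the latter for $f\in H^1(\Omega)$ and $\Omega'\Subset\Omega$. Recall also that $H^2(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$. The choice $\varphi=Sf$ gives

$$(Sq,f)=\langle q,Sf\rangle.\tag{2.2}$$

Let $\bar q$ be the minimizer of $j(q)=J(q,Sq)$, which exists by the direct method [6]. Set $\bar u=S\bar q$ and $\bar z=S(\bar u-u_d)$.

**Lemma 2.1.** *The optimal solution has the following properties.*

(i) $\frac12\|\bar u-u_d\|^2+\alpha\|\bar q\|_{\mathcal M}\le\frac12\|u_d\|^2$.

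(ii) $\frac12\|S(q-\bar q)\|^2\le j(q)-j(\bar q)$ *for all* $q\in\mathcal M(\Omega)$.

(iii) $|\bar q|(A)=0$ *for every Borel set $A\subset\Omega$ on which* $|\bar z|\le\alpha/2$.

*Proof.* Part (i) is $j(\bar q)\le j(0)$. Expanding the square and using (2.2), we have

$$j(q)-j(\bar q)=\tfrac12\|S(q-\bar q)\|^2+D(q),\qquad D(q)=\langle q-\bar q,\bar z\rangle+\alpha\big(\|q\|_{\mathcal M}-\|\bar q\|_{\mathcal M}\big).$$

The function $D$ is convex and $D(\bar q)=0$. Inserting $\bar q+t(q-\bar q)$ with $0<t\le1$ thus gives $0\le\frac{t^2}2\|S(q-\bar q)\|^2+tD(q)$. Dividing by $t$ and letting $t\to0$, we get $D(q)\ge0$, which is (ii). Finally, (iii) follows from $0\le D(\bar q-\bar q|_A)\le-\frac\alpha2|\bar q|(A)$. ∎

Fix $\delta>0$, to be chosen from the data in Lemma 3.2, and let

$$y\in\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\delta\},\qquad B=B_{\delta/2}(y)\subset\Omega_{\delta/2}.$$

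We define

$$\ell_0=h,\qquad\ell_k(x)=x_k-y_k\quad(1\le k\le d),\qquad\sigma=\Big(\sum_{k=0}^d\ell_k^2\Big)^{1/2}.$$

Then $h\le\sigma\le c$, $|\ell_k|\le\sigma$, and $|\nabla\sigma|\le1$. Every function $g$ has the decomposition

$$g=\sum_{k=0}^d\ell_kg_k,\qquad g_k=\frac{\ell_k}{\sigma^2}\,g.\tag{2.3}$$

Since $|\nabla(\ell_k/\sigma^2)|\le3/\sigma^2$, the coefficients satisfy

$$|g_k|\le\frac{|g|}\sigma\qquad\text{and, for }g\in H^1(\Omega),\qquad h|\nabla g_k|\le\frac{h|\nabla g|+3|g|}{\sigma}.\tag{2.4}$$

We need a version of Hardy's inequality; compare [11, Lemmas 4.1 and 4.2]. The constants in the next two lemmas depend on $\delta$.

**Lemma 2.2.** *If $\psi\in L^2(\Omega)$ and $\psi|_B\in H^1(B)$, then*

$$\|\psi/\sigma\|\le c\lambda\big(\|\psi\|+\|\nabla\psi\|_B\big).$$

*Proof.* Outside $B_{\delta/4}(y)$ we have $\sigma\ge\delta/4$. After multiplication by a cutoff function, it therefore suffices to treat $\psi\in H_0^1(B)$. Let $F=m\,(x-y)/\sigma^2$, where $m=1+\ln(\sigma/h)$ for $d=2$ and $m=1$ for $d=3$. Then $|F|\le c\lambda/\sigma$ and

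$$\operatorname{div}F=\frac{|x-y|^2+d\,m\,h^2}{\sigma^4}\ge\frac1{\sigma^2}.$$

Consequently

$$\|\psi/\sigma\|^2\le(\psi^2,\operatorname{div}F)=-2(\psi F,\nabla\psi)\le c\lambda\|\psi/\sigma\|\,\|\nabla\psi\|.\qquad∎$$

**Lemma 2.3.** *For $f\in L^2(\Omega)$ and $w=Sf$,*

$$\|\nabla^2w/\sigma\|\le c\lambda\|f/\sigma\|.$$

*Proof.* Decompose $f$ by (2.3) and put $w_k=Sf_k$. By (2.1) and (2.4), $\|w_k\|_{H^2(\Omega)}\le c\|f/\sigma\|$. The remainder $v=w-\sum_k\ell_kw_k\in H_0^1(\Omega)$ solves

$$-\Delta v=2\sum_{k=1}^d\partial_kw_k\in H^1(\Omega).$$

Hence (2.1) gives $\|v\|_{H^2(\Omega)}+\|v\|_{H^3(B)}\le c\|f/\sigma\|$. By the product rule,

$$\|\nabla^2w/\sigma\|\le\|\nabla^2v/\sigma\|+\sum_{k=0}^d\big(\|\nabla^2w_k\|+2\|\nabla w_k/\sigma\|\big).$$

It remains to apply Lemma 2.2 to the components of $\nabla^2v$ and $\nabla w_k$. ∎

## 3. Discretization

We use the discretization of [4, 16]. Let $\{\mathcal T_h\}$ be a shape regular, quasi-uniform family of conforming simplicial meshes with maximal cell diameter $h$, and let $\Omega_h\subset\Omega$ be the meshed domain. For a polytope, $\Omega_h=\Omega$. For a $C^2$-domain we adopt the usual convention that the boundary nodes lie on $\partial\Omega$ and $|\Omega\setminus\Omega_h|\le ch^2$. Then $\Omega\setminus\Omega_h$ lies within distance $ch^2$ of $\partial\Omega$.

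Let $V_h\subset H_0^1(\Omega)$ consist of the continuous, cellwise affine functions that vanish outside $\Omega_h$. The discrete state $S_hq\in V_h$ and the Ritz projection $R_h\varphi\in V_h$ of $\varphi\in H^1_0(\Omega)$ are given by

$$(\nabla S_hq,\nabla v_h)=\langle q,v_h\rangle,\qquad(\nabla R_h\varphi,\nabla v_h)=(\nabla\varphi,\nabla v_h)\qquad\text{for all }v_h\in V_h.$$

Let $\bar q_h$ be any minimizer of $j_h(q)=J(q,S_hq)$ over $\mathcal M(\Omega)$, for instance the one supported in the nodes [4]. Set $\bar u_h=S_h\bar q_h$ and $\bar z_h=S_h(\bar u_h-u_d)$. The operator $S_h$ also satisfies (2.2), since both sides equal $(\nabla S_hq,\nabla S_hf)$. The proof of Lemma 2.1 used only linearity and (2.2), so that lemma holds for the discrete problem as well.

We list the textbook facts that will be used [2, 5]. Let $i_h\colon C_0(\Omega)\to V_h$ be nodal interpolation and $\eta=w-i_hw$. If $w|_K\in H^2(K)$ on a cell $K$, then

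$$\|\eta\|_K+h\|\nabla\eta\|_K+h^{d/2}\|\eta\|_{L^\infty(K)}\le ch^2\|\nabla^2w\|_K.\tag{3.1}$$

For $w\in H^2(\Omega)\cap H_0^1(\Omega)$,

$$\|\eta\|+h\|\nabla\eta\|+h^{d/2}\|\eta\|_\infty\le ch^2\|w\|_{H^2(\Omega)}.\tag{3.2}$$

On the strip $\Omega\setminus\Omega_h$ of width $ch^2$, where $\eta=w$, the three terms in (3.2) are bounded by the Poincaré inequality, the trace inequality, and Hölder continuity, respectively. The Aubin–Nitsche lemma gives

$$\|\varphi-R_h\varphi\|\le ch\|\nabla\varphi\|\quad\text{for }\varphi\in H_0^1(\Omega).\tag{3.3}$$

Finally, the inverse and discrete Sobolev inequalities read

$$\|v_h\|_\infty\le ch^{-d/2}\|v_h\|,\qquad\|v_h\|_\infty\le c\kappa\|\nabla v_h\|\qquad\text{for }v_h\in V_h.\tag{3.4}$$

For $d=2$ the second one is in [2, section 4.9]. For $d=3$ it combines the inverse estimate from $L^6$ to $L^\infty$ with $H_0^1\hookrightarrow L^6$.

We write $E=S-S_h$. If $f\in L^2(\Omega)$, $w=Sf$, and $\eta=w-i_hw$, then

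$$Ef=w-R_hw=\eta-R_h\eta.\tag{3.5}$$

The first consequence is classical [3].

**Lemma 3.1.** *For $f\in L^2(\Omega)$ and $q\in\mathcal M(\Omega)$,*

$$\|Ef\|_\infty\le ch^{2-d/2}\|f\|,\qquad\|Eq\|\le ch^{2-d/2}\|q\|_{\mathcal M}.$$

*Proof.* By (3.3) and (3.2), $\|R_h\eta\|\le\|\eta\|+ch\|\nabla\eta\|\le ch^2\|f\|$. The first estimate now follows from (3.5), (3.2), and the inverse inequality. The second follows from $(Eq,f)=\langle q,Ef\rangle$. ∎

**Lemma 3.2.** *There are $\delta,h_0>0$ such that, for $h\le h_0$, both $\bar q$ and $\bar q_h$ are concentrated on $\Omega_\delta$, and $\Omega_{\delta/2}\subset\Omega_h$.*

*Proof.* By Lemma 2.1(i), the adjoint states have the form $Sf$ or $Sf-Ef$ with $\|f\|\le\|u_d\|$. Hölder continuity of $Sf$ and Lemma 3.1 give

$$|\bar z(x)|+|\bar z_h(x)|\le c\big(\operatorname{dist}(x,\partial\Omega)^{1/2}+h^{1/2}\big).$$

For small $\delta$ and $h_0$ this is at most $\alpha/2$ on $\Omega\setminus\Omega_\delta$, so Lemma 2.1(iii) applies. Decreasing $h_0$ gives the last inclusion. ∎

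These values of $\delta$ and $h_0$ are fixed from now on. The next lemma is the central step.

**Lemma 3.3.** *Let $\ell$ be affine with $|\nabla\ell|\le1$. For all $\varphi\in H_0^1(\Omega)$,*

$$\big\|\nabla\big(R_h(\ell\varphi)-i_h(\ell R_h\varphi)\big)\big\|\le ch\|\nabla\varphi\|.$$

*Proof.* For any $v_h\in V_h$ we have $|\nabla^2(\ell v_h)|\le2|\nabla v_h|$ on each cell. Thus (3.1) yields

$$\|\nabla(\ell v_h-i_h(\ell v_h))\|\le ch\|\nabla v_h\|.\tag{3.6}$$

Now put $\varphi_h=R_h\varphi$, $\rho=\varphi-\varphi_h$, and $v_h=R_h(\ell\varphi)-i_h(\ell\varphi_h)$. Since $\nabla\ell$ is constant, one integration by parts shows that

$$(\nabla(\ell\rho),\nabla v_h)=(\nabla\rho,\nabla(\ell v_h))+2(\rho,\nabla\ell\cdot\nabla v_h).$$

Using $\ell\varphi=\ell\varphi_h+\ell\rho$ and the Galerkin orthogonality of $\rho$, we obtain

$$\|\nabla v_h\|^2=\big(\nabla(\ell\varphi_h-i_h(\ell\varphi_h)),\nabla v_h\big)+\big(\nabla\rho,\nabla(\ell v_h-i_h(\ell v_h))\big)+2(\rho,\nabla\ell\cdot\nabla v_h).$$

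Both $\|\nabla\varphi_h\|$ and $\|\nabla\rho\|$ are at most $\|\nabla\varphi\|$. By (3.6) and (3.3), each of the three terms is bounded by $ch\|\nabla\varphi\|\,\|\nabla v_h\|$. ∎

**Proposition 3.4.** *Let $h\le h_0$ and $y\in\Omega_\delta$, and let $\sigma$ be the weight centered at $y$. For all $f\in L^2(\Omega)$,*

$$|(Ef)(y)|\le c\,\kappa\lambda h^2\|f/\sigma\|.$$

*Proof.* We estimate the two terms of (3.5) at $y$. Let $K$ be a closed cell containing $y$. On $K$ we have $|\ell_k|\le h$ and $\sigma\le2h$, so (3.1) gives

$$|\eta(y)|\le ch^{2-d/2}\|\nabla^2w\|_K\le c\kappa h^2\|\nabla^2w/\sigma\|.\tag{3.7}$$

Next, write $\eta=\sum_k\ell_k\eta_k$ as in (2.3), with $\eta_k\in H_0^1(\Omega)$. The bound $|\ell_k|\le h$ at the vertices of $K$ implies $|i_h(\ell_kR_h\eta_k)(y)|\le h\|R_h\eta_k\|_\infty$. By the discrete Sobolev inequality and Lemma 3.3,

$$|R_h(\ell_k\eta_k)(y)|\le\|R_h(\ell_k\eta_k)-i_h(\ell_kR_h\eta_k)\|_\infty+h\|R_h\eta_k\|_\infty\le c\kappa h\|\nabla\eta_k\|.$$

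We sum over $k$ and use (2.4) to get

$$|(R_h\eta)(y)|\le c\kappa\big(\|\eta/\sigma\|+h\|\nabla\eta/\sigma\|\big)\le c\kappa h^2\big(\|\nabla^2w/\sigma\|+\|w\|_{H^2(\Omega)}\big).\tag{3.8}$$

The last step uses (3.1) on each cell, where $\max\sigma\le2\min\sigma$, and (3.2) on $\Omega\setminus\Omega_h$, where $\sigma\ge\delta/2$. Since $\|w\|_{H^2(\Omega)}\le c\|f\|\le c\|f/\sigma\|$, the claim follows from (3.7), (3.8), and Lemma 2.3. ∎

## 4. Error estimates

The hypothesis on the desired state is that of [16].

**Assumption 1.** $u_d\in L^\infty(\Omega)$ if $d=2$, and $u_d\in L^3(\Omega)$ if $d=3$.

We set

$$\varepsilon_h=(h\kappa\lambda)^2=\begin{cases}h^2|\ln h|^3,&d=2,\\ h,&d=3.\end{cases}$$

By Lemma 2.1(i), all the errors below are bounded uniformly in $h$. It therefore suffices to prove the estimates for $h\le h_0$.

**Theorem 4.1.** *Under Assumption 1,*

$$|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|\le c\,\varepsilon_h.$$

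*Proof.* Let $y\in\Omega_\delta$. Polar coordinates give $\|1/\sigma\|_{L^2(\Omega)}\le c\kappa$ for $d=2$ and $\|1/\sigma\|_{L^6(\Omega)}\le c\kappa$ for $d=3$. By Hölder's inequality,

$$\|u_d/\sigma\|\le c\kappa\lambda.\tag{4.1}$$

For any $q\in\mathcal M(\Omega)$, (3.4) gives $\|\nabla S_hq\|^2=\langle q,S_hq\rangle\le c\kappa\|q\|_{\mathcal M}\|\nabla S_hq\|$. By Lemma 2.2 and the Poincaré inequality,

$$\|S_hq/\sigma\|\le c\lambda\|\nabla S_hq\|\le c\kappa\lambda\|q\|_{\mathcal M}.\tag{4.2}$$

Now let $q\in\{\bar q,\bar q_h\}$ and $f=S_hq-u_d$. By Lemmas 2.1(i) and 3.2, $\|q\|_{\mathcal M}\le c$ and $q$ is concentrated on $\Omega_\delta$. Proposition 3.4, (4.1), and (4.2) show that $|Ef|\le c\varepsilon_h$ on $\Omega_\delta$. Lemma 3.1 gives $\|Eq\|^2\le ch^{4-d}\le c\varepsilon_h$. Since $Sq-u_d=Eq+f$, we conclude that

$$|j(q)-j_h(q)|=\Big|\tfrac12\|Eq\|^2+\langle q,Ef\rangle\Big|\le c_0\varepsilon_h$$

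with $c_0$ independent of $h$. The minimality of $\bar q$ and $\bar q_h$ now yields

$$j(\bar q)\le j(\bar q_h)\le j_h(\bar q_h)+c_0\varepsilon_h\le j_h(\bar q)+c_0\varepsilon_h\le j(\bar q)+2c_0\varepsilon_h.\tag{4.3}$$

In particular $|j(\bar q)-j_h(\bar q_h)|\le c_0\varepsilon_h$. ∎

The same chain of inequalities controls the state.

**Theorem 4.2.** *Under Assumption 1,*

$$\|\bar u-\bar u_h\|_{L^2(\Omega)}\le c\,\varepsilon_h^{1/2}.$$

*Proof.* Lemma 2.1(ii) and (4.3) give

$$\|S(\bar q-\bar q_h)\|^2\le4c_0\varepsilon_h.\tag{4.4}$$

Since $\bar u-\bar u_h=S(\bar q-\bar q_h)+E\bar q_h$, the claim follows from Lemma 3.1. ∎

As in [16], the $H^{-2}(\Omega)$-norm is taken to be the dual norm of $H^2(\Omega)$.

**Corollary 4.3.** *Under Assumption 1,*

$$\|\bar q-\bar q_h\|_{H^{-2}(\Omega)}\le c\,\varepsilon_h^{1/2}.$$

*Proof.* Fix $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $\Omega_\delta$. For $\varphi\in H^2(\Omega)$, Lemma 3.2 and (4.4) give

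$$\langle\bar q-\bar q_h,\varphi\rangle=\big(S(\bar q-\bar q_h),-\Delta(\zeta\varphi)\big)\le c\,\varepsilon_h^{1/2}\|\varphi\|_{H^2(\Omega)}.\qquad∎$$

Together these three results prove (1.3) with $\gamma=3$ for $d=2$ and $\gamma=0$ for $d=3$, and hence also with the exponents of [16].

## 5. Extensions

Desired states containing a Green's function violate Assumption 1. In [16, Remark 4.3] they are admitted at the cost of a further logarithm. Here there is no such loss.

**Corollary 5.1.** *The three estimates of section 4 hold for $u_d=u_0+S\mu$, where $u_0$ satisfies Assumption 1 and $\mu\in\mathcal M(\Omega)$.*

*Proof.* Assumption 1 was used only to obtain (4.1). By (4.2) and Lemma 3.1,

$$\|S\mu/\sigma\|\le\|S_h\mu/\sigma\|+h^{-1}\|E\mu\|\le c\kappa\lambda\|\mu\|_{\mathcal M},$$

so (4.1) remains true. ∎

This class contains the three-dimensional example of [16, section 8.2] whose optimal control is a Dirac measure. As noted there, the order $h^{1/2}$ for the state cannot be improved in that example.

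The proof also covers restricted control and observation, as considered in [16, Theorem 6.2].

**Corollary 5.2.** *Let Assumption 1 hold, let $\Omega_o\subset\Omega$ be open, and let $\Omega_c\subset\Omega$ be relatively closed. In the continuous and discrete problems, take the tracking term in $L^2(\Omega_o)$ and admit only controls concentrated on $\Omega_c$. Then any solutions of the two problems satisfy*

$$|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|+\|\bar u-\bar u_h\|^2_{L^2(\Omega_o)}\le c\,\varepsilon_h.$$

*Proof.* Let $\chi$ be the characteristic function of $\Omega_o$. The admissible controls form a linear space that is closed under restriction to Borel sets. Hence Lemma 2.1 holds for admissible $q$, with $L^2$-norms over $\Omega_o$ and $\bar z=S(\chi(\bar u-u_d))$. So do its discrete version and Lemma 3.2. In the proof of Theorem 4.1 we now have

$$j(q)-j_h(q)=\tfrac12\|\chi Eq\|^2+\langle q,E(\chi f)\rangle.$$

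As $|\chi f|\le|f|$, the same bounds lead to (4.3). The state estimate follows as in Theorem 4.2. ∎

## References

[1] S. Bertoluzza, *The discrete commutator property of approximation spaces*, C. R. Acad. Sci. Paris Sér. I Math., 329 (1999), pp. 1097–1102.

[2] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.

[3] E. Casas, *$L^2$ estimates for the finite element method for the Dirichlet problem with singular data*, Numer. Math., 47 (1985), pp. 627–632.

[4] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

[5] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, Amsterdam, 1978.

[6] C. Clason and K. Kunisch, *A duality-based approach to elliptic control problems in non-reflexive Banach spaces*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243–266.

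[7] L. Diening, J. Rolfes, and A. J. Salgado, *Regularity transfer for the Ritz projection*, preprint, arXiv:2611.26099, 2026.

[8] J. Frehse and R. Rannacher, *Eine $L^1$-Fehlerabschätzung für diskrete Grundlösungen in der Methode der finiten Elemente*, Bonner Math. Schriften, 89 (1976), pp. 92–114.

[9] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[10] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[11] D. Leykekhman and B. Vexler, *Finite element approximation of three-dimensional elliptic optimal control problems with curve-supported controls*, preprint, arXiv:2611.15474, 2026.

[12] F. Natterer, *Über die punktweise Konvergenz finiter Elemente*, Numer. Math., 25 (1975), pp. 67–77.

[13] J. A. Nitsche, *$L_\infty$-convergence of finite element approximations*, in Mathematical Aspects of Finite Element Methods, Lecture Notes in Math. 606, Springer, Berlin, 1977, pp. 261–274.

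[14] J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp., 28 (1974), pp. 937–958.

[15] K. Pieper, *Finite Element Discretization and Efficient Numerical Solution of Elliptic and Parabolic Sparse Control Problems*, dissertation, Technische Universität München, 2015.

[16] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

[17] R. Rannacher and R. Scott, *Some optimal error estimates for piecewise linear finite element approximations*, Math. Comp., 38 (1982), pp. 437–445.
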